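# A Short Proof of Strong Convergence for a Hybrid Projection Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Cianciaruso, Marino, Muglia, and Yao for a hybrid projection algorithm built from a strict pseudocontraction and two sequences of nonexpansive mappings. It uses one elementary inequality for the mappings and the basic property of the metric projection, and it involves neither weak convergence nor subsequences. We keep the assumption that a common fixed point exists and the original upper bounds on the parameters. Positive lower bounds on the step sizes are not needed, and a weaker condition replaces the pointwise convergence hypotheses.

## 1. Introduction

The aim of this note is to prove by elementary means the main result of Cianciaruso, Marino, Muglia, and Yao [1, Theorem 3.1]. Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The result concerns the following class of mappings, due to Browder and Petryshyn [2].

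**Definition 1.1.** Given $0\le k<1$, we call $S:C\to C$ a *$k$-strict pseudocontraction* when, for all $x,y\in C$,
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2. \tag{1.1}$$

The algorithm of [1] is a shrinking projection method in the sense of Takahashi, Takeuchi, and Kubota [3]. It seeks a common fixed point of $S$ and of mappings $T_n(I-r_nA)$ and $V_n(I-\lambda_nB)$, where $T_n,V_n$ are firmly nonexpansive and $A,B$ are inverse strongly monotone. Such mappings arise from the problem
$$\text{find }x\in C\text{ such that }\varphi(x,y)+\langle Ax,y-x\rangle\ge0\quad\forall y\in C, \tag{1.2}$$
whose solution set we denote by $EP(\varphi,A)$. The choice $\varphi=0$ gives a variational inequality, and $\varphi=f+h$ gives the mixed equilibrium problem of [1].

The proof in [1] has nine steps. It estimates the two composite mappings separately, applies Opial's lemma three times, and ends with the Kadec–Klee property. We know of no other published proof of this particular theorem, but a shorter one can be assembled from two known lines of work.

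First, for shrinking projections one can establish strong convergence before identifying the limit. Kimura and Takahashi [4] do so by Mosco convergence. Bauschke, Chen, and Wang [5, Lemma 1.2 and Theorem 1.3], the work closest to ours, use a Cauchy argument and leave a condition on convergent subsequences to be checked in each application.

Second, that condition can be checked with the theory of averaged mappings. One shows that $I-rA$ is averaged, applies the composition theorem ([6]; see [7, Proposition 2.4]), and treats $S$ by the lemma of Browder and Petryshyn. One then adds the resulting estimates along the composition, an idea going back to Bruck and Reich [8] (see also [7, Theorem 3.5]).

We keep the Cauchy argument and the addition of estimates, and replace the three results on operators by a single three-line computation, Lemma 2.2. The proof then consists of one estimate, (3.3), and one passage to the limit in it. The inequality in the lemma is known: its constant follows from [6, 7], and Davis and Yin [9] obtain the same constant for a more general splitting operator by a similar use of Young's inequality. Our contribution is the reduction of the whole theorem to this computation, with no other result on nonexpansive mappings as a prerequisite.

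The same proof covers two problems of type (1.2) with step sizes that need not converge, provided that the bifunctions are monotone and have resolvents, and the step sizes stay in compact subintervals of their admissible ranges.

## 2. Preliminaries

Let $K\subset H$ be nonempty, closed, and convex. Its metric projection satisfies $\langle x-P_Kx,P_Kx-v\rangle\ge0$ for $x\in H$ and $v\in K$. Equivalently,
$$\|x-P_Kx\|^2+\|P_Kx-v\|^2\le\|x-v\|^2. \tag{2.1}$$

**Definition 2.1.** Let $\alpha>0$. A mapping $A$ from a subset of $H$ into $H$ is *$\alpha$-inverse strongly monotone* when $\alpha\|Ax-Ay\|^2\le\langle x-y,Ax-Ay\rangle$ on its domain. It is *firmly nonexpansive* when this holds with $\alpha=1$.

**Lemma 2.2.** *Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $0\le r\le2\alpha$, and let $T$ be firmly nonexpansive on a set containing $(I-rA)(C)$. Then $G=T(I-rA)$ satisfies, for all $x,y\in C$,*
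$$\|Gx-Gy\|^2+\Big(1-\frac r{2\alpha}\Big)\|(x-Gx)-(y-Gy)\|^2\le\|x-y\|^2. \tag{2.2}$$
*In particular, $G$ is nonexpansive.*

*Proof.* Put $h=x-y$, $g=Gx-Gy$, and $q=Ax-Ay$. The hypotheses give $\|g\|^2\le\langle g,h-rq\rangle$ and $\alpha\|q\|^2\le\langle h,q\rangle$. Hence
$$\langle g,h-g\rangle\ge r\langle g,q\rangle\ge r\big(\alpha\|q\|^2-\langle h-g,q\rangle\big)\ge-\frac r{4\alpha}\|h-g\|^2,$$
where the last inequality completes a square. Insert this in $\|h\|^2=\|g\|^2+\|h-g\|^2+2\langle g,h-g\rangle$. □

The lemma also covers a $k$-strict pseudocontraction $S$. With $h=x-y$ and $q=(I-S)x-(I-S)y$, inequality (1.1) reads $\|h-q\|^2\le\|h\|^2+k\|q\|^2$, that is, $\frac{1-k}{2}\|q\|^2\le\langle h,q\rangle$. Taking $T=I$, $A=I-S$, and $r=2\alpha=1-k$, we see that
$$S_k:=kI+(1-k)S=I-(1-k)(I-S)$$
is nonexpansive. Since $k<1$, it has the same fixed points as $S$.

## 3. Main Theorem

As in [1], we take for granted that the formulas below make sense: $T_n$ is defined on $(I-r_nA)(C)$, $V_n$ is defined on $(I-\lambda_nB)(C)$, and the points $u_n,z_n$, at which $B$ and $S$ are evaluated, lie in $C$. This is automatic when $T_n$ and $V_n$ map $H$ into $C$. No other assumption on domains or ranges is used.

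**Theorem 3.1.** *Let $S:C\to C$ be a $k$-strict pseudocontraction. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, respectively, and let $T_n,V_n$ be firmly nonexpansive. Choose parameters*
$$0\le\alpha_n\le a<1,\qquad 0\le\lambda_n\le c<2\beta,\qquad 0\le r_n\le e<2\alpha,$$
*and write $R_n=T_n(I-r_nA)$ and $W_n=V_n(I-\lambda_nB)$. Starting from $x_1\in C$ and $C_1=C$, set*
$$\begin{gathered}
u_n=R_nx_n,\qquad z_n=W_nu_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)S_kz_n,\\
C_{n+1}=\{w\in C_n:\|y_n-w\|\le\|x_n-w\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1.
\end{gathered}\tag{3.1}$$
*Assume that*

(i) *$F:=\operatorname{Fix}(S)\cap\bigcap_n\operatorname{Fix}(R_n)\cap\bigcap_n\operatorname{Fix}(W_n)$ is nonempty;*

(ii) *every $p\in\operatorname{Fix}(S)$ with $R_np\to p$ and $W_np\to p$ belongs to $F$.*

*Then $(x_n)$ converges strongly to $P_Fx_1$.*

This contains [1, Theorem 3.1]. There it is assumed that $R_n\to R$ and $W_n\to W$ pointwise on $C$, with
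$$\operatorname{Fix}(R)=\bigcap_n\operatorname{Fix}(R_n),\qquad \operatorname{Fix}(W)=\bigcap_n\operatorname{Fix}(W_n). \tag{3.2}$$
A point $p$ as in (ii) then satisfies $Rp=Wp=p$, so it belongs to $F$.

*Proof.* Put $s_n=S_kz_n$ and $\varepsilon=\min\{1-e/(2\alpha),\,1-c/(2\beta)\}>0$. Let $w\in F$. Apply Lemma 2.2 to $R_n$, $W_n$, and $S_k$ at the pairs $(x_n,w)$, $(u_n,w)$, and $(z_n,w)$, respectively, and add. Whenever $x_n$ is defined, we get
$$\varepsilon\|x_n-u_n\|^2+\varepsilon\|u_n-z_n\|^2\le\|x_n-w\|^2-\|s_n-w\|^2. \tag{3.3}$$

*Step 1. The sequence is well defined, and $F\subset C_n$ for all $n$.*

By (3.3), the closed ball with center $w\in F$ and radius $\|x_n-w\|$ contains $s_n$. It also contains $x_n$, and hence $y_n$. Moreover, the condition defining $C_{n+1}$ is the affine inequality $2\langle w,x_n-y_n\rangle\le\|x_n\|^2-\|y_n\|^2$. By induction, every $C_n$ is closed, convex, and contains $F$.

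*Step 2. The sequences $(x_n)$ and $(s_n)$ converge strongly to the same point $p\in C$.*

Since $x_n=P_{C_n}x_1$, inequality (2.1) gives
$$\|x_n-v\|^2\le\|x_1-v\|^2-\|x_1-x_n\|^2\qquad\forall v\in C_n. \tag{3.4}$$
Taking $v\in F$ shows that $\|x_1-x_n\|$ is bounded. Taking $v=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $(x_n)$ is Cauchy.

The limit $p$ lies in every $C_n$, because these sets are closed and nested. Thus $\|y_n-p\|\le\|x_n-p\|\to0$, and since $\alpha_n\le a<1$,
$$s_n=x_n+\frac{y_n-x_n}{1-\alpha_n}\longrightarrow p.$$

*Step 3. $p=P_Fx_1$.*

By Step 2, the right side of (3.3) tends to zero. Hence $u_n\to p$ and $z_n\to p$. By nonexpansiveness,
$$\|R_np-u_n\|\le\|p-x_n\|,\qquad\|W_np-z_n\|\le\|p-u_n\|,\qquad\|S_kp-s_n\|\le\|p-z_n\|.$$
Therefore $R_np\to p$, $W_np\to p$, and $S_kp=p$, so $p\in F$ by (ii). Letting $n\to\infty$ in (3.4) gives $\|x_1-p\|^2+\|p-v\|^2\le\|x_1-v\|^2$ for all $v\in F$. Thus $p$ is the unique point of $F$ nearest to $x_1$. □

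**Remark 3.2.** Hypothesis (ii) cannot be omitted. Take $H=C=\mathbb R$, $A=B=0$, $S=V_n=I$, $\alpha_n=0$, $T_1=0$, and $T_n=I$ for $n\ge2$. Then $F=\{0\}$, but $x_1=1$ gives $x_n=1/2$ for all $n\ge2$.

The rest of this section applies Theorem 3.1 to problem (1.2). Let $\varphi:C\times C\to\mathbb R$ be *monotone*, meaning that $\varphi(x,y)+\varphi(y,x)\le0$ for all $x,y\in C$. We say that $\varphi$ *has resolvents* if, for each $r>0$ and $x\in H$, some $z\in C$ satisfies
$$\varphi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C. \tag{3.5}$$
We take this existence property as a hypothesis; sufficient conditions are given in [1, Lemma 3.5]. For $\varphi=0$ it holds with $z=P_Cx$.

**Proposition 3.3.** *Let $\varphi$ be monotone and have resolvents, and let $A:C\to H$.*

(1) *The point $z=:J^\varphi_rx$ in (3.5) is unique, $J_r^\varphi:H\to C$ is firmly nonexpansive, and $\operatorname{Fix}(J_r^\varphi(I-rA))=EP(\varphi,A)$.*

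(2) *If $p\in C$, $\inf_nr_n>0$, and $J^\varphi_{r_n}(I-r_nA)p\to p$, then $p\in EP(\varphi,A)$.*

*Proof.* Let $z$ and $z'$ solve (3.5) for $(r,x)$ and $(r',x')$, respectively. Test each inequality at the other solution and add. By monotonicity,
$$\Big\langle z'-z,\ \frac{z-x}{r}-\frac{z'-x'}{r'}\Big\rangle\ge0. \tag{3.6}$$
For $r=r'$ this says $\|z-z'\|^2\le\langle z-z',x-x'\rangle$, which gives uniqueness and firm nonexpansiveness. For $x=z-rAz$, inequality (3.5) says exactly that $z$ solves (1.2). This proves (1).

For (2), apply (3.6) to $p_n=J^\varphi_{r_n}(p-r_nAp)$ and $q=J_1^\varphi(p-Ap)$. The terms $Ap$ cancel, leaving
$$\Big\langle q-p_n,\ \frac{p_n-p}{r_n}-(q-p)\Big\rangle\ge0.$$
In the limit, $-\|q-p\|^2\ge0$. Hence $q=p$, and (1) applies. □

**Theorem 3.4.** *Let $S,A,B$, and $(\alpha_n)$ be as in Theorem 3.1, and suppose that*
$$(r_n)\subset[d,e]\subset(0,2\alpha),\qquad(\lambda_n)\subset[b,c]\subset(0,2\beta).$$
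*Let $\varphi,\psi$ be monotone bifunctions that have resolvents, and assume that*
$$F=\operatorname{Fix}(S)\cap EP(\varphi,A)\cap EP(\psi,B)\ne\emptyset.$$
*Then the sequence (3.1), with $T_n=J^\varphi_{r_n}$ and $V_n=J^\psi_{\lambda_n}$, converges strongly to $P_Fx_1$.*

*Proof.* By Proposition 3.3(1), $T_n$ and $V_n$ are firmly nonexpansive and $F$ is the set in Theorem 3.1(i). Proposition 3.3(2) gives hypothesis (ii). □

Once the resolvents are known to exist, the case $\varphi=f+h$, $\psi=0$ gives [1, Theorem 3.9], for which a separate argument with weak limits and maximal monotone operators is used there.

## References

[1] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao, "A hybrid projection algorithm for finding solutions of mixed equilibrium problem and variational inequality problem," *Fixed Point Theory and Applications*, vol. 2010, Article ID 383740, 19 pages, 2010.

[2] F. E. Browder and W. V. Petryshyn, "Construction of fixed points of nonlinear mappings in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 20, pp. 197–228, 1967.

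[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, no. 1, pp. 276–286, 2008.

[4] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

[5] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

[6] N. Ogura and I. Yamada, "Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping," *Numerical Functional Analysis and Optimization*, vol. 23, pp. 113–137, 2002.

[7] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015; arXiv:1407.5100.

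[8] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[9] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued and Variational Analysis*, vol. 25, pp. 829–858, 2017.
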